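\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Complex nonsymmetric algebraic Riccati equations that are projections of M-matrix equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several classes of complex nonsymmetric algebraic Riccati equations (NAREs) have been analysed by comparison with an M-matrix equation. We ask when a complex NARE is an exact linear image of a larger NARE whose coefficients form a nonsingular M-matrix. We prove that this happens if and only if an $L^1$ spectral radius of the coefficients is less than one. For such equations the extremal solution exists and is unique. It is computed, at the original size, by Newton's method and the basic fixed-point iteration started at zero, and by three doubling algorithms with suitable parameters. Every equation whose $\omega$-comparison matrix is a nonsingular M-matrix is of this kind after a rotation. We construct its M-matrix equation explicitly from circulant blocks, with a size factor that is optimal up to an additive constant for a given sector containing the Gershgorin discs. In particular, the shrink-and-shift doubling algorithm applies to these equations. We also prove a converse. Newton's method started at zero is well defined for all modulations of an equation by an auxiliary Markov chain with phases, with some uniform margin, if and only if the equation is such an image after a real shift.

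\medskip
\noindent\emph{Keywords:} nonsymmetric algebraic Riccati equations; comparison matrix; M-matrix lift; extremal solution; Newton's method; doubling algorithms.
\end{abstract}

\section{Introduction}

We study the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{nare}
\mathcal F(X):=XCX-XD-AX+B=0
\end{equation}
for $X\in\mathbb C^{m\times n}$, with coefficients $A\in\mathbb C^{m\times m}$, $B\in\mathbb C^{m\times n}$, $C\in\mathbb C^{n\times m}$ and $D\in\mathbb C^{n\times n}$. Put
\begin{equation}\label{Q}
Q=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad
J=\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix},\qquad H=JQ.
\end{equation}
We identify the equation with the partitioned matrix $Q$. Exchanging $A$ with $D$ and $B$ with $C$ gives the dual equation
\begin{equation}\label{dual}
YBY-YA-DY+C=0.
\end{equation}
A \emph{shift} $Q\mapsto Q+\sigma J$ leaves $\mathcal F$ unchanged. A \emph{rotation} $Q\mapsto\chi Q$, $|\chi|=1$, multiplies it by $\chi$.

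We use the following notation. Inequalities and moduli of matrices are entrywise, $\one$ is the vector of ones, $\jj$ is the imaginary unit, and $\mathbb R_+=[0,\infty)$. For a square matrix $M$ we write $\Lambda(M)$ for the spectrum, $\rho(M)$ for the spectral radius, and $\ell(M)$ for the smallest real part of an eigenvalue. We call $M$ positive stable if $\ell(M)>0$. A nonsingular M-matrix is a matrix $sI-P$ with $P\ge0$ and $s>\rho(P)$. Equivalently, it is a real matrix $M$ with nonpositive off-diagonal entries such that $Mv>0$ for some $v>0$. The letter $c$ denotes constants that do not depend on the running index $k$.

Three definitions are needed. The first is due to Dong, Li and Liu \cite{DLL}, and for $\omega=1$ to Liu and Xue \cite{LX}.

\begin{definition}
For $\omega\in[0,1]$, the $\omega$-comparison matrix $M_\omega$ of $M$ has diagonal entries $\omega\re[M]_{ii}+(1-\omega)\im[M]_{ii}$ and off-diagonal entries $-|[M]_{il}|$. For $\omega=1$ it is written $\widehat M$.
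\end{definition}

\begin{definition}
Let $\wt Q$ be partitioned like (\ref{Q}), with blocks $\wt A,\wt B,\wt C,\wt D$ and sizes $\wt n,\wt m$. We call $\wt Q$ an \emph{M-matrix lift} of $Q$ if it is a nonsingular M-matrix and
\[
\Pi\wt Q=Q\Pi,\qquad \Pi=\diag(\Pi_1,\Pi_2),
\]
for some $\Pi_1\in\mathbb C^{n\times\wt n}$ and $\Pi_2\in\mathbb C^{m\times\wt m}$ of full row rank.
\end{definition}

\begin{definition}
Let $A$ and $D$ be positive stable. For $s,t\ge0$ and $u\in\mathbb R_+^{2k}$ put
\[
K(s,t)=e^{-sD}Ce^{-tA}B,\qquad K_k(u)=K(u_1,u_2)K(u_3,u_4)\cdots K(u_{2k-1},u_{2k}).
\]
The \emph{$L^1$-radius} of $Q$ is
\[
\rho_1(Q)=\lim_{k\to\infty}\kappa_k^{1/k},\qquad \kappa_k=\int_{\mathbb R_+^{2k}}\|K_k(u)\|\,du.
\]
If $A$ or $D$ is not positive stable, we set $\rho_1(Q)=\infty$.
\end{definition}

The NARE (\ref{nare}) is in class $\mathbb M$, $\mathbb H^*$ or $\mathbb H^\omega$ when $Q$, $\widehat Q$ or $Q_\omega$, respectively, is a nonsingular M-matrix. The class $\mathbb H^+$ consists of the members of $\mathbb H^*$ with a real diagonal. We say that the NARE is in class $\mathbb L$ when $Q$ has an M-matrix lift.

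For class $\mathbb M$, the minimal nonnegative solution is found by fixed-point iterations and Newton's method \cite{Guo01,GH}, and by the doubling algorithms SDA \cite{GLinX}, SDA-ss \cite{BMP} and ADDA \cite{WWL}. Much of this theory was carried over to $\mathbb H^+$ in \cite{Guo07}, to $\mathbb H^*$ in \cite{LX,GLX}, and to $\mathbb H^\omega$ in \cite{DLL}; see also \cite{DLL21}. The use of SDA-ss in $\mathbb H^\omega$ was left open in \cite{DLL}. Dong and Li later treated H-matrices whose diagonal lies on one ray \cite{DL20}, and irreducible singular comparison matrices \cite{DL21}. In another direction, Vladu and Rantzer \cite{VR} proved the existence of a stabilizing solution when the nonnegative orthant is replaced by a proper cone.

The comparison method bounds the complex iterates by those of an M-matrix equation of the same size, and it needs a new argument for each class and each algorithm. This suggests a question. Are these equations just M-matrix equations of larger size, seen through a projection? If so, which other equations arise in this way? Our answers are as follows.
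\begin{enumerate}
\item $Q$ is in class $\mathbb L$ if and only if $\rho_1(Q)<1$ (Theorem \ref{criterion}). Existence and convergence results then descend from class $\mathbb M$. The number $\rho_1(Q)$ bounds the rates of Newton's method and of the basic fixed-point iteration.
\item Every equation in $\mathbb H^\omega$ has, after a rotation, an explicit lift of order $p(m+n)$, where $p$ is read off from a sector containing the Gershgorin discs. For a given sector, $p$ is optimal in the worst case up to an additive constant (Section \ref{explicitsec}). As a consequence, SDA-ss applies to $\mathbb H^\omega$.
\item Some real shift of $Q$ is in $\mathbb L$ if and only if, for some $\epsilon>0$, Newton's method started at zero is well defined for every $\epsilon$-modulation of $Q$ (Definition \ref{moddef} and Theorem \ref{converse}). Every member of $\mathbb H^*$ has this robustness property. Thus, up to shifts, $\mathbb L$ is the largest extension of $\mathbb H^*$ that retains it.
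\end{enumerate}
The class $\mathbb L$ also contains the equations of \cite{VR}. It contains further equations that no rotation, shift and block diagonal similarity can bring into any $\mathbb H^\omega$.

Several of our tools come from other subjects. The number $\rho_1$ is a continuous version of the $p$-radius with $p=1$ \cite{Jia}, whose invariant norms were studied by Protasov \cite{Pro}. Polytopes are a standard way to obtain diagonally dominant or positive realizations \cite{MP,OC}. The closest precedent for Theorem \ref{criterion} is a discrete result of Bailly and Denis \cite{BD}: an absolutely convergent rational series is computed by a weighted automaton that still converges when its weights are replaced by their moduli. Our circulant construction extends Gremban's double cover for signs \cite{Gre}. The model for Theorem \ref{converse} is the classical fact that Jacobi's method converges for all matrices with given moduli exactly when these are H-matrices \cite{Var}.

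Section 2 collects the lemmas that we need. Section 3 deals with lifts and the extremal solution. Sections 4, 5 and 6 treat Newton's method, the fixed-point iteration and the doubling algorithms. Section 7 gives examples, and Section 8 concludes.

\section{Preliminary knowledge}

Newton's method for (\ref{nare}) is
\begin{equation}\label{newton}
\Phi_0=0,\qquad \Upsilon_k(\Phi_{k+1})=B-\Phi_kC\Phi_k,
\end{equation}
where
\[
\Upsilon_k(Z)=S_kZ+ZR_k,\qquad S_k=A-\Phi_kC,\qquad R_k=D-C\Phi_k.
\]
We call it \emph{well defined} if every $\Upsilon_k$ is nonsingular, that is, if $\lambda+\mu\ne0$ for all $\lambda\in\Lambda(R_k)$ and $\mu\in\Lambda(S_k)$. The increments $\Delta_k=\Phi_{k+1}-\Phi_k$ satisfy
\begin{equation}\label{incr}
\Upsilon_k(\Delta_k)=\mathcal F(\Phi_k),\qquad \mathcal F(\Phi_{k+1})=\Delta_kC\Delta_k.
\end{equation}
The basic fixed-point iteration, called TFP in \cite{DLL}, is
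\begin{equation}\label{tfp}
\Phi_0=0,\qquad A\Phi_{k+1}+\Phi_{k+1}D=B+\Phi_kC\Phi_k.
\end{equation}
Shifts and rotations change neither sequence. We also use the identity
\begin{equation}\label{sim}
\begin{pmatrix}I&0\\-X&I\end{pmatrix}H\begin{pmatrix}I&0\\X&I\end{pmatrix}
=\begin{pmatrix}D-CX&-C\\ \mathcal F(X)&-(A-XC)\end{pmatrix}.
\end{equation}

\begin{lemma}[see \cite{Guo01,GH}]\label{mare}
Let $Q$ be a nonsingular M-matrix.
\begin{enumerate}
\item $A$ and $D$ are nonsingular M-matrices, and $\rho(D^{-1}CA^{-1}B)<1$.
\item The NARE (\ref{nare}) has a minimal nonnegative solution $\Phi$, and $D-C\Phi$ and $A-\Phi C$ are nonsingular M-matrices.
\item Both (\ref{newton}) and (\ref{tfp}) produce nondecreasing sequences with limit $\Phi$. In (\ref{newton}), the matrix $I\otimes S_k+R_k^T\otimes I$ of $\Upsilon_k$ is a nonsingular M-matrix for every $k$.
\end{enumerate}
\end{lemma}

Let $\Pi_1,\Pi_2$ have full row rank. We say that $\wt M$ \emph{covers} $M$ if $\Pi_i\wt M=M\Pi_l$, where $(i,l)$ is the block position in (\ref{Q}) appropriate to $M$. For example, $\wt X$ covers $X$ if $\Pi_2\wt X=X\Pi_1$. Each block of a lift covers the corresponding block of $Q$.

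\begin{lemma}\label{cover}
\begin{enumerate}
\item Covering is preserved by linear combinations and products. If $\wt M$ covers $M$, then $\|M\|\le c\|\wt M\|$, with $c$ depending only on $\Pi_1,\Pi_2$ and the norms. If $\wt M_k$ covers $M_k$ and converges, then $M_k$ converges, and the first limit covers the second.
\item Suppose $P\wt M=MP$, where $P$ has full row rank. Then $\Lambda(M)\subset\Lambda(\wt M)$ and $Pe^{-t\wt M}=e^{-tM}P$. If $\wt M$ is nonsingular, then $P\wt M^{-1}=M^{-1}P$.
\item Let $\wt R,\wt S,\wt T$ cover $R,S,T$, and let $\wt S\wt X+\wt X\wt R=\wt T$ have a unique solution. Then $SX+XR=T$ has a unique solution, and $\wt X$ covers it.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from the definition and from $M=\Pi_i\wt M\Pi_l^{+}$, where $\Pi_l^{+}$ is a right inverse. In part 2, if $y$ is a left eigenvector of $M$, then $yP\ne0$ is a left eigenvector of $\wt M$ for the same eigenvalue. The two identities are then immediate.

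In part 3, $\Lambda(\wt S)$ and $\Lambda(-\wt R)$ are disjoint. By part 2, $\Lambda(S)$ is disjoint from both $\Lambda(-R)$ and $\Lambda(-\wt R)$. So $X$ exists and is unique. The matrix $Z=\Pi_2\wt X-X\Pi_1$ satisfies $SZ+Z\wt R=\Pi_2\wt T-T\Pi_1=0$, whence $Z=0$.
\end{proof}

\begin{lemma}\label{radius}
Let $A$ and $D$ be positive stable.
\begin{enumerate}
\item The limit $\rho_1(Q)$ exists, is independent of the norm, and is upper semicontinuous in $Q$. It is invariant under block diagonal similarity. Multiplying $B$ or $C$ by a scalar $z$ multiplies it by $|z|$.
\item $\rho_1(Q)\ge\rho(D^{-1}CA^{-1}B)$, with equality if $Q$ is a nonsingular M-matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
For a submultiplicative norm we have $\kappa_{k+l}\le\kappa_k\kappa_l$, so the limit exists and equals $\inf_k\kappa_k^{1/k}$. Each $\kappa_k$ is continuous in $Q$ by dominated convergence, which gives the semicontinuity. The rest of part 1 follows from homogeneity and the equivalence of norms.

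For part 2, note that $\int K_k(u)\,du=(D^{-1}CA^{-1}B)^k$. For an M-matrix we have $K_k\ge0$. If the norm is the sum of the moduli of the entries, then $\kappa_k=\|(D^{-1}CA^{-1}B)^k\|$.
\end{proof}

\section{The existence of M-matrix lifts and of the extremal solution of the NARE (\ref{nare})}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{criterion}
The NARE (\ref{nare}) is in class $\mathbb L$ if and only if $\rho_1(Q)<1$.
\end{theorem}

\begin{proof}
Let $\wt Q$ be an M-matrix lift. By Lemmas \ref{mare} and \ref{cover}, $A$ and $D$ are positive stable and $\wt K_k(u)$ covers $K_k(u)$. Hence
\[
\rho_1(Q)\le\rho_1(\wt Q)=\rho(\wt D^{-1}\wt C\wt A^{-1}\wt B)<1.
\]
Now let $\rho_1(Q)<1$. We construct a lift in three steps.

(i) \emph{Two norms.} For seminorms $\nu$ on $\mathbb C^m$ and $\nu'$ on $\mathbb C^n$, define
\[
(\mathcal T_1\nu)(x)=\int_0^\infty\nu(Be^{-sD}x)\,ds,\qquad
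(\mathcal T_2\nu')(y)=\int_0^\infty\nu'(Ce^{-tA}y)\,dt.
\]
Let $\nu_1(x)=\int_0^\infty\|e^{-sD}x\|\,ds$ and $\nu_2(y)=\int_0^\infty\|e^{-tA}y\|\,dt$. Put
\[
N_1=\sum_{k\ge0}(\mathcal T_1\mathcal T_2)^k(\nu_1+\mathcal T_1\nu_2),\qquad N_2=\nu_2+\mathcal T_2N_1.
\]
For $k\ge1$, the $k$th term at $x$ is the integral of a fixed norm of $Ce^{-tA}BK_{k-1}(u)e^{-sD}x$, where $K_0=I$. It is therefore at most $c\kappa_{k-1}\|x\|$, and the series converges. Thus $N_1$ and $N_2$ are norms, and $N_1=\nu_1+\mathcal T_1N_2$.

(ii) \emph{A contractive Euler step.} The last identity gives, as $h\downarrow0$,
\begin{align*}
N_1(x)-N_1(e^{-hD}x)&=\int_0^h\bigl(\|e^{-sD}x\|+N_2(Be^{-sD}x)\bigr)\,ds\\
&=h\|x\|+hN_2(Bx)+O(h^2)\|x\|.
\end{align*}
The analogous formula holds for $N_2$. Since $e^{-hD}=I-hD+O(h^2)$, and likewise for $A$, there are $h>0$ and $\theta\in(0,1)$ such that, for all $x$ and $y$,
\begin{equation}\label{euler}
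\begin{aligned}
N_1((I-hD)x)+N_2(hBx)&\le\theta N_1(x),\\
N_1(hCy)+N_2((I-hA)y)&\le\theta N_2(y).
\end{aligned}
\end{equation}

(iii) \emph{Polytopes.} Fix $\theta'\in(\theta,1)$. For $i=1,2$, choose finitely many points of the ball $\{N_i\le1\}$ whose real convex hull contains the ball $\{N_i\le\theta'\}$. Take these points as the columns of $\Pi_i$. Every vector $x$ can then be written as $\Pi_iw$ with $w\ge0$ and $\one^Tw=N_i(x)/\theta'$. In particular, $\Pi_i$ has full row rank.

Apply this to both components of each column of $(I-hQ)\Pi$. By (\ref{euler}), we get $(I-hQ)\Pi=\Pi P$, where $P\ge0$ has column sums at most $\theta/\theta'<1$. Hence $\wt Q=(I-P)/h$ is an M-matrix lift of $Q$.
\end{proof}

\begin{theorem}\label{extremal}
Let the NARE (\ref{nare}) be in class $\mathbb L$. It has exactly one solution $\Phi$ for which $D-C\Phi$ is positive stable, and $A-\Phi C$ is positive stable as well. The dual equation (\ref{dual}) has exactly one solution $\Psi$ for which $A-B\Psi$ is positive stable. For every M-matrix lift, the minimal nonnegative solutions $\wt\Phi$ and $\wt\Psi$ of the lifted equations satisfy
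\begin{equation}\label{proj}
\Pi_2\wt\Phi=\Phi\Pi_1,\qquad \Pi_1\wt\Psi=\Psi\Pi_2.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{cover} and induction, the iterates (\ref{tfp}) for $\wt Q$ cover those for $Q$. The latter therefore converge to a solution $\Phi$ covered by $\wt\Phi$. The nonsingular M-matrices $\wt D-\wt C\wt\Phi$ and $\wt A-\wt\Phi\wt C$ cover $D-C\Phi$ and $A-\Phi C$, so these are positive stable.

By (\ref{sim}), $H$ has exactly $n$ eigenvalues in the open right half-plane. If $X$ is a solution and $D-CX$ is positive stable, then the columns of $\binom{I}{X}$ span the spectral subspace of these eigenvalues. Hence $X=\Phi$. The dual of $\wt Q$ is a lift of the dual of $Q$, which gives the statements on $\Psi$.
\end{proof}

We call $\Phi$ and $\Psi$ the \emph{extremal solutions}.

\subsection{Explicit lifts for the NARE (\ref{nare}) in class $\mathbb H^\omega$}\label{explicitsec}

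Let $Q$ be in class $\mathbb H^\omega$, and put
\[
\varpi=\omega^2+(1-\omega)^2\le1,\qquad \chi_\omega=\frac{\omega-\jj(1-\omega)}{\sqrt\varpi}.
\]
Then $\re(\chi_\omega z)=(\omega\re z+(1-\omega)\im z)/\sqrt\varpi$. So $\widehat{\chi_\omega Q}\ge Q_\omega$, and $\chi_\omega Q$ is in class $\mathbb H^*$. The same rotation maps the half-plane used in \cite{DLL} to define the extremal solution onto the right half-plane. It is therefore enough to lift the members of $\mathbb H^*$.

\begin{theorem}\label{explicit}
Suppose that $\widehat Qv>0$ with $v>0$. Write $[Q]_{ii}=x_i+\jj y_i$ and $q_i=\sum_{l\ne i}|[Q]_{il}|v_l/v_i$. Let $p\ge3$ be an integer such that
\begin{equation}\label{sector}
x_i\cos\frac\pi p-|y_i|\sin\frac\pi p>q_i,\qquad i=1,\dots,m+n;
\end{equation}
this holds for all large $p$. Then $Q$ has an M-matrix lift of order $p(m+n)$ that consists of circulant $p\times p$ blocks and has the diagonal entries
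\begin{equation}\label{di}
d_i=x_i+|y_i|\cot\frac{2\pi}p.
\end{equation}
With $\zeta=e^{2\pi\jj/p}$, and positions inside a block numbered $0,\dots,p-1$,
\begin{equation}\label{fourier}
[\Phi]_{il}=\sum_{k=0}^{p-1}\zeta^k\,[\wt\Phi]_{(i,k),(l,0)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbf f=(1,\zeta,\dots,\zeta^{p-1})$, and let $Z$ be the cyclic permutation matrix with $\mathbf fZ=\zeta\mathbf f$. The convex hull of the $p$th roots of unity contains the disc of radius $\cos(\pi/p)$ about $0$. So for $i\ne l$ there is a polynomial $\phi_{il}$ with nonnegative coefficients such that
\[
\phi_{il}(\zeta)=-[Q]_{il},\qquad \phi_{il}(1)\le\frac{|[Q]_{il}|}{\cos(\pi/p)}.
\]
Put $b_i=|y_i|/\sin(2\pi/p)$, and define $\wt Q$ by the blocks
\[
\wt Q_{il}=-\phi_{il}(Z)\quad(i\ne l),\qquad \wt Q_{ii}=d_iI-b_iZ^{-\operatorname{sign}y_i}.
\]
Since $d_i-b_i\zeta^{-\operatorname{sign}y_i}=x_i+\jj y_i$, we have $\mathbf f\wt Q_{il}=[Q]_{il}\mathbf f$ for all $i,l$. That is, $\Pi\wt Q=Q\Pi$ with $\Pi=I_{m+n}\otimes\mathbf f$.

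The matrix $\wt Q$ is real with nonpositive off-diagonal entries, and $d_i-b_i=x_i-|y_i|\tan(\pi/p)$. Each entry in block $i$ of $\wt Q(v\otimes\one)$ is therefore at least
\[
v_i\Bigl(x_i-|y_i|\tan\frac\pi p-\frac{q_i}{\cos(\pi/p)}\Bigr)>0.
\]
So $\wt Q$ is a nonsingular M-matrix. Formula (\ref{fourier}) is column $(l,0)$ of the first identity in (\ref{proj}).
\end{proof}

Condition (\ref{sector}) says that the Gershgorin discs of $Q$, scaled by $v$, lie in the sector $|\arg z|<\pi/2-\pi/p$. We next show that no construction can do much better from this information. We use the inequality of Dmitriev and Dynkin \cite{DD}: every eigenvalue $\mu$ of a stochastic matrix of order $k\ge3$ satisfies
\begin{equation}\label{dd}
\re\mu+|\im\mu|\tan(\pi/k)\le1.
\end{equation}

\begin{theorem}\label{lower}
Let $D$ have an eigenvalue $\lambda$ of geometric multiplicity $g$ with $|\arg\lambda|=\pi/2-\vartheta$, where $0<\vartheta<\pi/2$. Then every M-matrix lift of $Q$ satisfies
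\[
\wt n\ge g\,\frac\pi\vartheta\,e^{-4\pi\tan\vartheta}.
\]
The same holds for $A$ and $\wt m$.
\end{theorem}

\begin{proof}
Multiplying $\Pi_1$ by $g$ independent left eigenvectors gives a matrix $Y\in\mathbb C^{g\times\wt n}$ of rank $g$ with $Y\wt D=\lambda Y$. After a positive diagonal similarity we may assume $\one^T\wt D>0$. Then $e^{-t\wt D}$ is nonnegative, with column sums at most one, for all $t\ge0$.

(i) \emph{One eigenvector.} Let $y\wt D=\lambda y$, where some entry of $y$ equals $1$. We claim that
\begin{equation}\label{onevec}
\sum_l|y_l|^2\ge\frac\pi\vartheta\,e^{-4\pi\tan\vartheta}.
\end{equation}
Let $T\subset\mathbb C$ be the convex hull of $0$ and the $y_l$. From $e^{-t\lambda}y=ye^{-t\wt D}$ we get $e^{-t\lambda}T\subset T$. So $T$ contains $0$ and the spiral $e^{-t\lambda}$, $0\le t\le2\pi/|\im\lambda|$. Hence it contains the disc of radius $e^{-2\pi\tan\vartheta}$ about $0$. It follows that $T$ has $k\ge3$ vertices, that they are among the $y_l$, and that their moduli are at least $e^{-2\pi\tan\vartheta}$.

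At a vertex $b$, the velocity $-\lambda b$ lies in the tangent cone of the polygon $T$. Thus, for small $h>0$, every $(1-h\lambda)b$ is a convex combination of the vertices. So $1-h\lambda$ is an eigenvalue of a stochastic matrix of order $k$. By (\ref{dd}),
\[
\tan(\pi/k)\le\re\lambda/|\im\lambda|=\tan\vartheta.
\]
Hence $k\ge\pi/\vartheta$, which proves (\ref{onevec}).

(ii) \emph{Averaging.} Let $x_1,\dots,x_{\wt n}$ be the columns of $Y$. As in the theory of optimal designs \cite{KW}, choose weights $w_l\ge0$ with sum one that maximize $\det\sum_lw_lx_lx_l^*$. Multiplying $Y$ on the left by a nonsingular matrix, we may assume $\sum_lw_lx_lx_l^*=I/g$.

The derivative of $\log\det((1-h)I/g+hx_lx_l^*)$ at $h=0$ is $g(\|x_l\|_2^2-1)$. By maximality, $\|x_l\|_2\le1$ for all $l$. Taking traces then shows that $\|x_i\|_2=1$ whenever $w_i>0$. For such $i$, (\ref{onevec}) applies to $y=x_i^*Y$. Therefore
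\[
\frac\pi\vartheta\,e^{-4\pi\tan\vartheta}\le\sum_iw_i\sum_l|x_i^*x_l|^2=\frac1g\sum_l\|x_l\|_2^2\le\frac{\wt n}g.\qedhere
\]
\end{proof}

\begin{corollary}\label{sharp}
For all $m,n\ge1$ and $p\ge42$ there are matrices $Q$ satisfying (\ref{sector}) all of whose M-matrix lifts have order at least $(p-41)(m+n)$.
\end{corollary}

\begin{proof}
Take $\vartheta=\pi/(p-1)$, $\lambda=e^{\jj(\pi/2-\vartheta)}$, $D=\lambda I$ and $A=\lambda I$. The left side of (\ref{sector}) is $\sin(\vartheta-\pi/p)>0$, so (\ref{sector}) holds with $v=\one$ for all small $B$ and $C$. Since $\tan\vartheta\le1.003\,\vartheta$, we have
\[
\frac\pi\vartheta\,e^{-4\pi\tan\vartheta}\ge p-1-4.012\,\pi^2>p-41.
\]
Now apply Theorem \ref{lower} to $D$ and to $A$.
\end{proof}

\begin{remark}
Corollary \ref{sharp} concerns $Q$ as given, without further shifts or rotations. The order of a lift does not affect the cost of a step of the algorithms below, because they use only the original coefficients.
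\end{remark}

\section{Applying Newton's method to the NARE (\ref{nare}) in class $\mathbb L$}

\subsection{Convergence}

\begin{theorem}\label{newtonconv}
Let the NARE (\ref{nare}) be in class $\mathbb L$. Then Newton's method (\ref{newton}) is well defined and converges quadratically to the extremal solution, and
\[
\limsup_{k\to\infty}\|\Phi-\Phi_k\|^{1/2^k}\le\rho_1(Q).
\]
\end{theorem}

\begin{proof}
Let $\rho_1(Q)<r<1$. By Theorem \ref{criterion}, the matrix obtained from $Q$ by replacing $C$ with $C/r$ has an M-matrix lift $Q^\circ$. Replacing its block $C^\circ$ with $rC^\circ$ gives an M-matrix lift $\wt Q$ of $Q$. By Lemmas \ref{mare} and \ref{cover}, the iteration (\ref{newton}) for $Q$ is well defined, and $\wt\Phi_k$ covers $\Phi_k$.

We show by induction that the increments for $\wt Q$ and $Q^\circ$ satisfy
\[
0\le\wt\Delta_k\le r^{2^k-1}\Delta_k^\circ.
\]
For $k=0$ they are equal. If the bound holds below $k$, then $\wt\Phi_k\le\Phi_k^\circ$. The nonsingular M-matrices of the two Sylvester operators thus satisfy $\wt\Upsilon_k\ge\Upsilon_k^\circ$, so $0\le\wt\Upsilon_k^{-1}\le(\Upsilon_k^\circ)^{-1}$. By (\ref{incr}),
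\[
\wt\Delta_k=\wt\Upsilon_k^{-1}\bigl(r\wt\Delta_{k-1}C^\circ\wt\Delta_{k-1}\bigr)\le r^{1+2(2^{k-1}-1)}\Delta_k^\circ,
\]
as required.

Summation gives $0\le\wt\Phi-\wt\Phi_k\le r^{2^k-1}\Phi^\circ$. Hence $\|\Phi-\Phi_k\|\le cr^{2^k}$, and we may let $r\downarrow\rho_1(Q)$. The derivative of $\mathcal F$ at $\Phi$ is nonsingular by Theorem \ref{extremal}, so the convergence is quadratic.
\end{proof}

\subsection{Modulations of the coefficients}

Membership in $\mathbb H^*$ is unaffected by the phases of $B$ and $C$ and by the imaginary parts of the diagonal. The following operation extends scalar changes of this kind in a way that does not depend on the bases of $\mathbb C^n$ and $\mathbb C^m$.

\begin{definition}\label{moddef}
Let $\epsilon\ge0$. An \emph{$\epsilon$-modulation} of $Q$ is a matrix
\[
Q^\sharp=\begin{pmatrix}D^\sharp&-C^\sharp\\-B^\sharp&A^\sharp\end{pmatrix}
=\begin{pmatrix}D\otimes I+I\otimes\Gamma_1&-C\otimes V\\-B\otimes U&A\otimes I+I\otimes\Gamma_2\end{pmatrix},
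\]
where $\Gamma_1,\Gamma_2,U,V$ are complex square matrices of any common order such that
\[
\widehat\Gamma_1\one\ge-\epsilon\one,\qquad \widehat\Gamma_2\one\ge-\epsilon\one,\qquad \|U\|_\infty\le1+\epsilon,\qquad \|V\|_\infty\le1+\epsilon.
\]
\end{definition}

In a fluid model, a $0$-modulation runs an auxiliary Markov chain beside the original one and multiplies the paths by weights of modulus at most one. The number $\epsilon$ is a margin. If $\widehat Qv>0$ with $v>0$, then $\widehat{Q^\sharp}(v\otimes\one)>0$ for all $\epsilon$-modulations once $\epsilon$ is small. So an equation in $\mathbb H^*$ stays in $\mathbb H^*$ under all of them.

The next lemma says that modulations can remove asymptotically all the cancellation in $\int K_k(u)\,du$.

\begin{lemma}\label{attain}
Let $A$ and $D$ be positive stable. Then $\rho_1(Q)$ is the supremum of $\rho(M^\sharp)$ over all $0$-modulations, where $M^\sharp=(D^\sharp)^{-1}C^\sharp(A^\sharp)^{-1}B^\sharp$.
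\end{lemma}

\begin{proof}
For an $\epsilon$-modulation, the logarithmic norm bound gives $\|e^{-t\Gamma_i}\|_\infty\le e^{\epsilon t}$. Moreover,
\[
K^\sharp(s,t)=K(s,t)\otimes e^{-s\Gamma_1}Ve^{-t\Gamma_2}U.
\]
The $\infty$-norm is multiplicative on Kronecker products, so
\begin{equation}\label{modbound}
\rho_1(Q^\sharp)\le(1+\epsilon)^2\rho_1(Q-\epsilon I).
\end{equation}
With $\epsilon=0$, Lemma \ref{radius} gives $\rho(M^\sharp)\le\rho_1(Q)$. It remains to find, for $0<r<\rho_1(Q)$, a $0$-modulation with $\rho(M^\sharp)>r$.

(i) \emph{From norms to traces.} Choose a basis in which all $K(s,t)$ are block upper triangular and each family of diagonal blocks is irreducible. For a partition into two blocks, the off-diagonal block of $K_k$ is a sum of $k$ products. Each has one off-diagonal factor, preceded by factors from the first diagonal block and followed by factors from the second. So the growth rate of $\kappa_k$ is the larger of the rates of the two diagonal blocks. By induction, there is an irreducible diagonal block $W(s,t)$, of some order $d$, whose products $W_k(u)$ satisfy
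\[
\lim_{k\to\infty}\Bigl(\int\|W_k(u)\|\,du\Bigr)^{1/k}=\rho_1(Q)>0.
\]
By Burnside's theorem, a nonzero irreducible family generates the full matrix algebra. Thus the matrices $W_l(u)$ with $1\le l\le l_0$ span $\mathbb C^{d\times d}$ for some $l_0$. They are continuous in $u$, so
\[
X\mapsto\sum_{l=1}^{l_0}\int|\tr(XW_l(u))|\,du
\]
is a norm. With $\tau_k=\int|\tr W_k(u)|\,du$, we obtain $\int\|W_k\|\le c\sum_{l=1}^{l_0}\tau_{k+l}$. Hence $\limsup_k\tau_k^{1/k}\ge\rho_1(Q)$.

Fix $k$ with $\tau_k>d\,r^k$. For small $\delta>0$, the continuous function $f=\overline{\tr W_k}/(|\tr W_k|+\delta)$ satisfies
\begin{equation}\label{test}
|f|\le1,\qquad \Bigl|\int f(u)\tr W_k(u)\,du\Bigr|>d\,r^k.
\end{equation}

(ii) \emph{A modulation that records the times $u_i$.} Let $\nu$ be a positive integer. Index the unit row vectors $e_w$ by the words $w=(w_1,\dots,w_l)$ with $1\le l\le2k$ and letters in $\{0,\dots,\nu^2\}$. Let $w^+$ be $w$ with its last letter increased by one, and put $e_{w^+}=0$ if that letter was $\nu^2$. Define
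\[
e_w\Gamma=\nu e_w-\nu e_{w^+},\qquad
e_wU=\begin{cases}e_{(w,0)},&l<2k,\\ f(w/\nu)\,e_{(0)},&l=2k.\end{cases}
\]
Then $\Gamma_1=\Gamma_2=\Gamma$ and $V=U$ define a $0$-modulation. Multiplying from left to right gives
\[
e_{(0)}\,e^{-u_1\Gamma}U\,e^{-u_2\Gamma}U\cdots e^{-u_{2k}\Gamma}U=f_\nu(u)\,e_{(0)},
\]
where
\[
f_\nu(u)=\sum_{w\in\{0,\dots,\nu^2\}^{2k}}f(w/\nu)\prod_{i=1}^{2k}e^{-\nu u_i}\frac{(\nu u_i)^{w_i}}{w_i!}.
\]
We have $|f_\nu|\le1$. By the law of large numbers for Poisson variables, $f_\nu\to f$ pointwise. By dominated convergence, (\ref{test}) holds with $f_\nu$ in place of $f$ when $\nu$ is large.

Since $(M^\sharp)^k=\int K_k^\sharp(u)\,du$, we get
\[
(I\otimes e_{(0)})(M^\sharp)^k=M_\nu\,(I\otimes e_{(0)}),\qquad M_\nu=\int f_\nu(u)K_k(u)\,du.
\]
The matrix $M_\nu$ is block triangular, and $\int f_\nu W_k$ is one of its diagonal blocks. By Lemma \ref{cover},
\[
\rho(M^\sharp)^k\ge\rho(M_\nu)\ge\frac1d\Bigl|\int f_\nu(u)\tr W_k(u)\,du\Bigr|>r^k.\qedhere
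\]
\end{proof}

\subsection{A converse theorem}

\begin{theorem}\label{converse}
For an arbitrary complex matrix $Q$ partitioned as in (\ref{Q}), the following statements are equivalent.
\begin{enumerate}
\item $Q+\sigma J$ is in class $\mathbb L$ for some real $\sigma$.
\item There is $\epsilon>0$ such that Newton's method (\ref{newton}) is well defined and quadratically convergent for every $\epsilon$-modulation of $Q$.
\item There is $\epsilon>0$ such that Newton's method (\ref{newton}) is well defined for every $\epsilon$-modulation of $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume statement 1. By upper semicontinuity, $(1+\epsilon)^2\rho_1(Q+\sigma J-\epsilon I)<1$ for small $\epsilon>0$. By (\ref{modbound}) and Theorem \ref{criterion}, $Q^\sharp+\sigma J$ is in $\mathbb L$ for every $\epsilon$-modulation $Q^\sharp$. The shift does not change Newton's method, so Theorem \ref{newtonconv} gives statement 2. Clearly 2 implies 3.

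Assume statement 3. Let $\mathcal E$ be the set of those $\epsilon$-modulations whose data satisfy $\widehat\Gamma_1\one\ge0$ and $\widehat\Gamma_2\one\ge0$. We prove statement 1 in three steps.

(i) \emph{For each $k$, one vertical line separates the spectra throughout $\mathcal E$.} Let $Q',Q''\in\mathcal E$, and let $\delta\in\mathbb C$ with $|\re\delta|\le\epsilon$. The data
\begin{gather*}
\Gamma_1=(\Gamma_1'+\delta I)\oplus(\Gamma_1''-\delta I),\qquad
\Gamma_2=(\Gamma_2'-\delta I)\oplus(\Gamma_2''+\delta I),\\
U=U'\oplus U'',\qquad V=V'\oplus V''
\end{gather*}
define an $\epsilon$-modulation. After a reordering of coordinates, its four coefficients are the direct sums of those of $Q'+\delta J$ and $Q''-\delta J$. Its Newton iterates are therefore $\Phi_k'\oplus\Phi_k''$. Its operator $\Upsilon_k$ has the eigenvalue $\lambda+\mu+2\delta$ for all $\lambda\in\Lambda(R_k')$ and $\mu\in\Lambda(S_k'')$. This number is nonzero for every admissible $\delta$, so
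\[
|\ell(R_k')+\ell(S_k'')|>2\epsilon.
\]

To find the sign, replace $Q',Q''$ with $Q'+tI,Q''+tI$, $t\ge0$. These are still in $\mathcal E$. By induction on $k$ in (\ref{newton}), their Newton iterates are continuous in $t$ and tend to $0$ as $t\to\infty$. So $\ell(R_k')+\ell(S_k'')$ is continuous in $t$, tends to $+\infty$, and never lies in $[-2\epsilon,2\epsilon]$. It thus exceeds $2\epsilon$ at $t=0$.

It follows that $\sigma_k=\epsilon-\inf_{Q'\in\mathcal E}\ell(R_k')$ is finite and that
\begin{equation}\label{line}
\ell(R_k^\sharp+\sigma_kI)\ge\epsilon,\qquad \ell(S_k^\sharp-\sigma_kI)\ge\epsilon\qquad\text{for all }Q^\sharp\in\mathcal E.
\end{equation}
The scalar modulation with all data zero has $R_k^\sharp=D$ and $S_k^\sharp=A$. Hence $\epsilon-\ell(D)\le\sigma_k\le\ell(A)-\epsilon$. Let $\sigma$ be a limit point of $(\sigma_k)$. Then $D+\sigma I$ and $A-\sigma I$ are positive stable.

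(ii) \emph{A determinant without zeros.} Fix $Q^\sharp\in\mathcal E$, of order $N$. For $|z|<1$, let $Q^\sharp(z)\in\mathcal E$ be obtained by replacing $V$ with $zV$. Its Newton iterates are holomorphic in $z$, because all the operators $\Upsilon_k$ are nonsingular. By (\ref{incr}) and induction, the residual of the $k$th iterate vanishes at $z=0$ to order at least $2^k-1$. Put
\[
g_k(z)=\det\bigl(R_k^\sharp(z)+\sigma_kI\bigr)\,\det\bigl(S_k^\sharp(z)-\sigma_kI\bigr).
\]
Then $|g_k(z)|\ge\epsilon^N$ by (\ref{line}). Identity (\ref{sim}), with $X$ the $k$th iterate, shows that
\[
h_k(z)=\frac{\det(Q^\sharp(z)+\sigma_kJ)}{g_k(z)}-1
\]
also vanishes at $0$ to order at least $2^k-1$. The sequence $(\sigma_k)$ is bounded, so the holomorphic functions $h_k$ are bounded on the unit disc by a constant $c$ independent of $k$. Schwarz's lemma gives $|h_k(z)|\le c|z|^{2^k-1}\to0$. Passing to the limit along a subsequence with $\sigma_k\to\sigma$, we obtain
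\begin{equation}\label{nozero}
|\det(Q^\sharp(z)+\sigma J)|\ge\epsilon^N,\qquad |z|<1.
\end{equation}

(iii) \emph{The radius.} The determinant in (\ref{nozero}) is a constant multiple of $\det(I-zM)$, where
\[
M=(D^\sharp+\sigma I)^{-1}C^\sharp(A^\sharp-\sigma I)^{-1}B^\sharp.
\]
Hence $\rho(M)\le1$. As $Q^\sharp$ runs through $\mathcal E$, the matrix $Q^\sharp+\sigma J$ runs through all $0$-modulations of the matrix obtained from $Q+\sigma J$ by multiplying $B$ and $C$ by $1+\epsilon$. Lemma \ref{attain} gives
\[
(1+\epsilon)^2\rho_1(Q+\sigma J)\le1.
\]
Statement 1 now follows from Theorem \ref{criterion}.
\end{proof}

\begin{remark}
Theorem \ref{converse} concerns the whole family of modulations. It does not exclude convergence of Newton's method for an individual equation without a lift.
\end{remark}

\section{Applying the fixed-point iteration to the NARE (\ref{nare}) in class $\mathbb L$}

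The class $\mathbb L$ is invariant under changes of basis in $\mathbb C^n$ and $\mathbb C^m$. We therefore consider only (\ref{tfp}), and not the splittings of Jacobi or Gauss--Seidel type.

\begin{theorem}
Let the NARE (\ref{nare}) be in class $\mathbb L$. Then the iteration (\ref{tfp}) converges to the extremal solution, and
\[
\limsup_{k\to\infty}\|\Phi-\Phi_k\|^{1/k}\le\rho_1(Q).
\]
\end{theorem}

\begin{proof}
Take $r$, $Q^\circ$ and $\wt Q$ as in the proof of Theorem \ref{newtonconv}. For $k\ge1$, the increments of (\ref{tfp}) for $\wt Q$ satisfy
\[
\wt A\wt\Delta_k+\wt\Delta_k\wt D=r\bigl(\wt\Phi_kC^\circ\wt\Delta_{k-1}+\wt\Delta_{k-1}C^\circ\wt\Phi_{k-1}\bigr).
\]
Those for $Q^\circ$ satisfy the corresponding relation without the factor $r$, and $\wt\Delta_0=\Delta_0^\circ$. The operator on the left has a nonnegative inverse, so induction gives $0\le\wt\Delta_k\le r^k\Delta_k^\circ$. Hence $0\le\wt\Phi-\wt\Phi_k\le r^k\Phi^\circ$. This matrix covers $\Phi-\Phi_k$, so $\|\Phi-\Phi_k\|\le cr^k$.
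\end{proof}

\section{Applying doubling algorithms to the NARE (\ref{nare}) in class $\mathbb L$}

\subsection{Doubling algorithms in class $\mathbb M$}

We use the common form of the three algorithms given in \cite{NP,XL}. For $\xi,\eta\ge0$ with $\xi+\eta>0$, set
\begin{equation}\label{init}
\begin{pmatrix}E_0&G_0\\H_0&F_0\end{pmatrix}
=\bigl(I+Q\diag(\xi I_n,\eta I_m)\bigr)^{-1}\bigl(I-Q\diag(\eta I_n,\xi I_m)\bigr),
\end{equation}
and iterate
\begin{equation}\label{double}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
For $\xi,\eta>0$ this is ADDA with $\alpha=1/\xi$ and $\beta=1/\eta$, up to scalar factors in $E_k$ and $F_k$. The choice $\xi=\eta$ gives SDA, and $\xi=0$ gives SDA-ss. In this section, quadratic convergence means that the error is $O(r^{2^k})$ for some $r<1$.

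\begin{theorem}[see \cite{BMP,WWL,XL}]\label{doublingM}
Let $Q$ be a nonsingular M-matrix, and suppose that $\xi\max_i[A]_{ii}\le1$ and $\eta\max_i[D]_{ii}\le1$. Then all inverses in (\ref{init}) and (\ref{double}) exist. The sequences $H_k$ and $G_k$ converge quadratically to the minimal nonnegative solutions of (\ref{nare}) and (\ref{dual}).
\end{theorem}

\subsection{Doubling algorithms in classes $\mathbb L$ and $\mathbb H^\omega$}

\begin{theorem}\label{doublingL}
Let $\wt Q$ be an M-matrix lift of $Q$. Let $\xi,\eta\ge0$ satisfy
\[
\xi+\eta>0,\qquad \xi\max_i[\wt A]_{ii}\le1,\qquad \eta\max_i[\wt D]_{ii}\le1.
\]
Then all inverses in (\ref{init}) and (\ref{double}) for $Q$ exist, and $H_k$ and $G_k$ converge quadratically to the extremal solutions $\Phi$ and $\Psi$.
\end{theorem}

\begin{proof}
Since $\Pi$ is block diagonal, it intertwines each factor in (\ref{init}) for $\wt Q$ with the same factor for $Q$. By Theorem \ref{doublingM} and Lemma \ref{cover}, the initial matrices for $Q$ exist and are covered by those for $\wt Q$.

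Suppose that this holds at step $k$. The nonsingular matrices $I-\wt G_k\wt H_k$ and $I-\wt H_k\wt G_k$ cover $I-G_kH_k$ and $I-H_kG_k$. So the latter are nonsingular, and the covering persists at step $k+1$. Finally, (\ref{proj}) gives $\|\Phi-H_k\|\le c\|\wt\Phi-\wt H_k\|$ and $\|\Psi-G_k\|\le c\|\wt\Psi-\wt G_k\|$.
\end{proof}

Together with Theorem \ref{explicit}, this answers the question on SDA-ss raised at the end of \cite{DLL}.

\begin{corollary}
Let the NARE (\ref{nare}) be in class $\mathbb H^\omega$. Choose $p$ and $d_i$ by (\ref{sector}) and (\ref{di}) for the matrix $\chi_\omega Q$. If $0<\eta\le1/\max_{1\le i\le n}d_i$, then SDA-ss applied to $\chi_\omega Q$ is well defined and converges quadratically to the extremal solutions.
\end{corollary}

\section{Examples}

The first two examples give ways to verify $\rho_1(Q)<1$ without a comparison matrix. The third shows that $\mathbb L$ is not exhausted by the comparison classes and the cone-preserving equations. All calculations are exact.

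\begin{example}\label{cones}
Vladu and Rantzer \cite{VR} consider real equations with $m=n$ for which $Q$ is positive stable and $e^{-tQ}$, $t\ge0$, preserves $\mathcal K\times\mathcal K$. Here $\mathcal K$ is a proper cone. Their Lemmas 2, 5 and 6 give the following facts. The matrices $A$ and $D$ are positive stable. The matrices $e^{-tA}$, $e^{-tD}$, $B$ and $C$ preserve $\mathcal K$. There are interior points $v_1,v_2$ of $\mathcal K$ for which $Dv_1-Cv_2$ and $Av_2-Bv_1$ are interior points too.

Put $M=D^{-1}CA^{-1}B$. Then
\[
v_1-Mv_1=D^{-1}(Dv_1-Cv_2)+D^{-1}CA^{-1}(Av_2-Bv_1)
\]
is interior, so $\rho(M)<1$. Let $y$ be interior to the dual cone. By compactness, $\|X\|\le c\,y^TXv_1$ for all $X$ that preserve $\mathcal K$. Hence $\kappa_k\le c\,y^TM^kv_1$, and
\[
\rho_1(Q)=\rho(D^{-1}CA^{-1}B)<1.
\]
These equations thus have finite M-matrix lifts even when $\mathcal K$ is not polyhedral. Newton's method and the doubling algorithms apply to them.
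\end{example}

\begin{example}
Choose $0<a<\ell(A)$ and $0<d<\ell(D)$. Define a linear map $\mathcal S:X\mapsto X'$ on $\mathbb C^{n\times n}$ by the Lyapunov equations
\[
(A-aI)Y+Y(A-aI)^*=BXB^*,\qquad (D-dI)X'+X'(D-dI)^*=CYC^*.
\]
Then $\mathcal S(X)$ is the integral of $e^{2(sd+ta)}K(s,t)XK(s,t)^*$ over $\mathbb R_+^2$. In the Frobenius norm, the Cauchy--Schwarz inequality gives $\kappa_k^2\le(4ad)^{-k}\tr\mathcal S^k(I)$. So the eigenvalue condition $\rho(\mathcal S)<4ad$ is sufficient for membership in $\mathbb L$.
\end{example}

\begin{example}
For $a,b>0$, let $Q_0$ have the blocks
\[
D_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad C_0=\begin{pmatrix}b\\1\end{pmatrix},\qquad B_0=\begin{pmatrix}1&0\end{pmatrix},\qquad A_0=a.
\]
Since $B_0e^{-sD_0}C_0=e^{-s}(b-s)$ is a scalar, the integrals $\kappa_k$ factor, and
\[
\rho_1(Q_0)=\frac1a\int_0^\infty e^{-s}|b-s|\,ds=\frac{b-1+2e^{-b}}a.
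\]
No rotation lowers this value. Indeed, $\rho_1(\chi Q_0)=\infty$ unless $\gamma=\re\chi>0$. In that case $|b-\chi s|\ge|b-\gamma s|$ gives
\[
\rho_1(\chi Q_0)=\frac1{a\gamma}\int_0^\infty e^{-\gamma s}|b-\chi s|\,ds\ge\frac{\rho_1(Q_0)}{\gamma^2}.
\]

Now let $Q$, with $m=n=3$, be the direct sum of this equation and its dual:
\[
D=D_0\oplus A_0,\qquad A=A_0\oplus D_0,\qquad B=B_0\oplus C_0,\qquad C=C_0\oplus B_0.
\]
An equation and its dual have the same radius, as one sees by regrouping the factors of $K_k$. So $\rho_1(Q)=\rho_1(Q_0)$. For every $\sigma\in\mathbb C$ and $|\chi|=1$,
\[
\rho_1(\chi Q+\sigma J)=\max\{\rho_1(\chi Q_0+\sigma J),\,\rho_1(\chi Q_0-\sigma J)\}\ge\rho_1(\chi Q_0)\ge\rho_1(Q).
\]
The first inequality follows from the Cauchy--Schwarz inequality, since opposite shifts multiply $K_k(u)$ by reciprocal scalars. Thus $Q$ is in $\mathbb L$ exactly when
\begin{equation}\label{transc}
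a>b-1+2e^{-b},
\end{equation}
and rotations and shifts do not enlarge this region.

Let $\mathcal A$ be the set of pairs $(a,b)$ for which some rotation, shift and block diagonal similarity bring $Q$ into some class $\mathbb H^\omega$. By Section \ref{explicitsec}, $\mathcal A$ lies in the region (\ref{transc}). By the Tarski--Seidenberg theorem, $\mathcal A$ is semialgebraic. The region (\ref{transc}) is not, because $e^{-b}$ is not an algebraic function of $b$. Hence some of these equations are in $\mathbb L$ although no such preprocessing brings them into any $\mathbb H^\omega$. They are not of the type in Example \ref{cones} either, since
\[
\rho(D^{-1}CA^{-1}B)=|b-1|/a<\rho_1(Q).
\]
\end{example}

\section{Conclusions}

A complex NARE is the projection of an equation with a nonsingular M-matrix exactly when its $L^1$-radius is less than one. After a rotation, this covers the classes $\mathbb H^+$, $\mathbb H^*$ and $\mathbb H^\omega$. Their extremal solutions are Fourier components of minimal nonnegative solutions. Convergence of Newton's method, the basic fixed-point iteration, SDA, ADDA and SDA-ss is inherited from the lift. Conversely, if Newton's method is well defined for all modulations with a uniform margin, then a lift exists after a real shift.

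We have not treated singular M-matrices. We also have no bound on the order of the smallest lift of a general member of $\mathbb L$. The last example shows that membership in $\mathbb L$ cannot be described by finitely many polynomial inequalities in the coefficients.

\end{document}
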